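\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}_f}

\title{A translation approach to the orthogonal decomposition of the Fisher-Rao tangent space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cheng and Tong (2025) states that every tangent vector at a smooth density $f$ on $\R^n$ has exactly one representation $w\cdot\nabla f+\varepsilon$ with $\varepsilon$ orthogonal to the partial derivatives of $f$ in the Fisher-Rao metric. We derive it from one {\it translation identity} and one square linear system. The proof uses no projection theorem, no completeness, no boundary terms and no decay of $f$ at infinity. It also shows that the {\it Covariate Fisher Information Matrix} is invertible whenever it is finite. This supplies the uniqueness of $w$, which the original proof omits. The Pythagorean, trace and Cram\'er-Rao statements follow in a few lines.
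\end{abstract}

\section{Introduction}

\subsection{Splitting the Tangent Space by Translating the Density}

The Fisher-Rao metric measures the size of a small perturbation of a probability density function (pdf). In a non-parametric model $M$, the perturbations of $f$ form an infinite-dimensional space $T_fM$. Cheng and Tong (2025, \cite{CT}) extract a finite-dimensional part of it through the decomposition
$$T_fM=S\oplus S^\perp,\qquad S=\{w\cdot\nabla f\mid w\in\R^n\}.$$
This is their Theorem 1, which they name as their main contribution.

Our starting point is that $S$ is the tangent space of the location family of $f$. Writing $\partial_wf=w\cdot\nabla f$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:T}
f(x+w)-f(x)=\int_0^1\partial_wf(x+tw)\,dt.
\end{equation}
A translation preserves total mass, and this puts $S$ inside $T_fM$. A non-zero translation changes every pdf, and this makes $w$ a coordinate on $S$. What remains is to solve $n$ linear equations in $n$ unknowns.

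The approach has three benefits. (i) Existence, uniqueness and the formula for $w$ are obtained in the same step. (ii) The decay hypothesis of \cite{CT} and its extra conditions for invertibility become unnecessary. (iii) The proof is the same for smooth tangent vectors as for their Hilbert completion.

\subsection{Earlier Work}

Projection by normal equations is classical least squares. In non-parametric information geometry, Pistone and Rogantin (1999, \cite{PR}) split the tangent space along the span of finitely many statistics. Vishwakarma and Moosath (2026, \cite[Section 3.7]{VM}) review that construction, including its normal equations. A splitting along the spatial scores is used again by Cheng, Niu, Tong and Yau (2026, \cite{CNTY}).

Identity \eqref{eq:T} is the usual device for estimating translates of Sobolev functions; see Brezis (2011, \cite[Proposition 9.3]{B}). The Cauchy-Schwarz bound on $\int|f'|$ by the Fisher information appears in Bobkov, Chistyakov and G\"otze (2014, \cite[Proposition 2.2]{BCG}). That a pdf cannot be periodic is folklore. None of these ingredients is new. The contribution of this note is their arrangement into a short and complete proof.

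\subsection{Three Hurdles in the Existing Proof}

\begin{enumerate}
\item {\bf Boundary terms.} In \cite[Lemma 4]{CT}, the inclusion $S\subset T_fM$ is obtained by integrating along each coordinate line, assuming that $f$ vanishes at infinity.

\item {\bf Completeness.} Existence is deduced from the closedness of $S$ and the Hilbert projection theorem, and uniqueness is argued separately. Smooth tangent vectors do not form a complete space,\footnote{By dominated convergence, the vectors $f(x)\{\tanh(kx_1)-E_f\tanh(kX_1)\}$ converge in the Fisher-Rao norm to a function with a jump across $x_1=0$.} so this route needs a passage to the completion and back.

\item {\bf Uniqueness of the coefficients.} The argument in \cite{CT} identifies the function $\partial_wf$, but not the vector $w$. For the latter, the $\partial_jf$ must be linearly independent, a property which \cite[Theorem 10]{CT} leaves as a condition. The matrix Cram\'er-Rao inequality (Kagan and Landsman, 1999, \cite{KL}) implies it, but assumes finite second moments.
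\end{enumerate}

The classical normal equations remove the second hurdle, but leave the other two to separate arguments. Identity \eqref{eq:T} removes those two together.

\section{The Fisher-Rao Decomposition by Translation}

\subsection{The Tangent Space and the Covariate Subspace}

Throughout, $f$ is a smooth positive pdf on $\R^n$ and $s=\nabla\log f$ is its score. Unmarked integrals are Lebesgue integrals over $\R^n$.

\begin{definition}{\bf (Metric and Tangent Space)}
Put $g_f(h_1,h_2)=\int h_1h_2/f$ whenever the integral converges absolutely. A function $h$ has finite length if $g_f(h,h)<\infty$. The space $T_fM$ consists of the smooth functions of finite length with $\int h=0$.
\end{definition}

By the Cauchy-Schwarz inequality, $g_f$ is finite on pairs of functions of finite length, and
\begin{equation}\label{eq:L1}
\int|h|=\int\frac{|h|}{\sqrt f}\,\sqrt f\le g_f(h,h)^{1/2}.
\end{equation}

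\begin{assumption}\label{A}{\bf (Finite G-Entropy)}
$H_G(f):=E_f\|s\|^2=\int\|\nabla f\|^2/f<\infty$. Equivalently, every $\partial_wf$ has finite length.
\end{assumption}

Both finiteness requirements are implicit in \cite{CT}, where $g_f$ is a real inner product on a space containing $S$. Section 2.3 shows that no generality is lost by making them explicit.

\begin{definition}{\bf (Covariate and Residual Subspaces)}
Following \cite{CT}, set
$$S=\{\partial_wf\mid w\in\R^n\},\qquad
S^\perp=\{\varepsilon\in T_fM\mid g_f(\varepsilon,\partial_jf)=0,\ 1\le j\le n\}.$$
The Covariate Fisher Information Matrix $\G$ and the vector $v_h$ have entries
$$(\G)_{ij}=g_f(\partial_if,\partial_jf),\qquad (v_h)_j=g_f(h,\partial_jf)=\int hs_j.$$
\end{definition}

\subsection{The Translation Lemma and the Decomposition Theorem}

\begin{lemma}\label{L}{\bf (Translation Lemma)}
Under Assumption \ref{A}, $\int\partial_wf=0$ for every $w\in\R^n$, and $\partial_wf\equiv0$ only for $w=0$.
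\end{lemma}

\begin{theorem}\label{main}{\bf (Orthogonal Decomposition)}
Under Assumption \ref{A}, $S\subset T_fM$ and $\G$ is positive definite. Each $h\in T_fM$ determines exactly one pair $(w,\varepsilon)\in\R^n\times S^\perp$ with
$$h=w\cdot\nabla f+\varepsilon,$$
and its coefficient vector is $w=\G^{-1}v_h$. In particular, $T_fM=S\oplus S^\perp$.
\end{theorem}

The entire argument consists of the first two proofs in Appendix 1. Since $\G$ always has rank $n$, the rank deficiency that \cite{CT} associates with the Manifold Hypothesis can only be approximate.

\subsection{Other Readings of the Tangent Space}

In \cite{CT}, the tangent space is also described as a Hilbert space, and as the set of all smooth functions with zero integral. The next result covers both descriptions; it is not used in proving Theorem \ref{main}. When a space $V$ replaces $T_fM$, the set $S^\perp$ consists of those $\varepsilon\in V$ for which every $\int\varepsilon s_j$ converges absolutely and equals zero.

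\begin{theorem}\label{scope}{\bf (Scope of the Decomposition)}
\begin{enumerate}
\item Under Assumption \ref{A}, Theorem \ref{main} holds in every vector space $V\supset S$ of measurable functions whose members satisfy $\int|h|\,\|s\|<\infty$. One such space is the Hilbert space $\mathcal H_f$ of all measurable functions of finite length and zero integral, taken modulo null sets.

\item Drop Assumption \ref{A}, and let $V_0$ be the space of all smooth integrable functions with zero integral. Every $h\in V_0$ admits a decomposition if and only if $s$ is bounded. In that case Assumption \ref{A} holds and part 1 applies to $V_0$.
\end{enumerate}
\end{theorem}

Thus the reading without any finiteness requirement fails even for a Gaussian pdf, and our proof covers every pdf for which it is true.

\section{Consequences for G-Entropy and Efficiency}

Assumption \ref{A} is in force in this section. Together with the formula for $w$, the first corollary recovers Theorems 2, 3 and 4 of \cite{CT}.

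\begin{corollary}\label{C1}{\bf (Pythagorean and Trace Identities)}
Let $h\in\mathcal H_f$ have the decomposition $h=h_S+\varepsilon$, with $h_S\in S$. Then
$$g_f(h_S,h_S)=v_h^T\G^{-1}v_h,\qquad g_f(h,h)=g_f(h_S,h_S)+g_f(\varepsilon,\varepsilon).$$
Moreover, $\operatorname{Tr}(\G)=H_G(f)$.
\end{corollary}

\begin{corollary}\label{C2}{\bf (Covariate Cram\'er-Rao Bound)}
Let $\psi:\R^n\to\R^n$ satisfy $E_f\|\psi\|^2<\infty$, $E_f\psi=0$ and $E_f[\psi s^T]=I$. Then $E_f[\psi\psi^T]\succeq\G^{-1}$, with equality if and only if $\psi=\G^{-1}s$ almost everywhere.
\end{corollary}

For the statistical interpretation we use the same standard fact as \cite{CT}. The influence function $\psi$ of a regular asymptotically linear estimator is centred and square integrable, it satisfies $E_f[\psi s_{\rm eff}^T]=I$ for the efficient score $s_{\rm eff}$, and the asymptotic covariance is $E_f[\psi\psi^T]$ (Tsiatis, 2006, \cite[Chapters 3 and 4]{Ts}). Under the alignment postulate $s_{\rm eff}=s$ of \cite{CT}, Corollary \ref{C2} therefore gives Theorem 9 of that paper.

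\section{Conclusions}

The decomposition depends on two properties of translations: they preserve mass, and the non-zero ones fix no pdf. Both reach the tangent space through \eqref{eq:T}, after which the infinite dimension of $T_fM$ plays no role. Finite G-entropy is the only condition needed on a smooth positive pdf, and it is necessary for the vectors of $S$ to have finite length. The results of \cite{CT} on derivatives of the Kullback-Leibler divergence and on testing the Manifold Hypothesis are separate matters and have not been treated here.

\section{Appendix 1: Proofs}

\noindent{\bf Proof of Lemma \ref{L}:}
\begin{enumerate}
\item {\bf Mass is preserved.} The function $\partial_wf$ is integrable by \eqref{eq:L1}. Integrate \eqref{eq:T} over $x$. The left side gives $1-1=0$. By Fubini's theorem and the translation invariance of $dx$, the right side gives $\int\partial_wf$.

\item {\bf A pdf has no period.} If $\partial_wf\equiv0$, then \eqref{eq:T} gives $f(x+w)=f(x)$ for all $x$. For $w\ne0$, the slabs $\{x\mid k\le w\cdot x/\|w\|^2<k+1\}$, $k\in\mathbb Z$, would then partition $\R^n$ into countably infinitely many sets of equal probability, which is impossible. \qed
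\end{enumerate}

\noindent{\bf Proof of Theorem \ref{main}:}
\begin{enumerate}
\item {\bf Apply the lemma.} Each $\partial_wf$ is smooth, has finite length and has zero integral, so $S\subset T_fM$. For $w\neq0$ it is continuous and not identically zero, so $w^T\G w=\int(\partial_wf)^2/f>0$.

\item {\bf Solve for $w$.} For any $w$, the remainder $\varepsilon=h-\partial_wf$ lies in $T_fM$, and
$$g_f(\varepsilon,\partial_jf)=(v_h-\G w)_j,\qquad 1\le j\le n.$$
Hence $\varepsilon\in S^\perp$ if and only if $w=\G^{-1}v_h$. This proves both existence and uniqueness. \qed
\end{enumerate}

\noindent{\bf Proof of Theorem \ref{scope}:}
\begin{enumerate}
\item {\bf General spaces.} Step 2 above uses only that the space is linear, that it contains $S$, and that $v_h$ is defined. The space $\mathcal H_f$ has these properties by Lemma \ref{L} and the Cauchy-Schwarz inequality.

\item {\bf Bounded score.} If $s$ is bounded, then $H_G(f)<\infty$, so $S\subset V_0$ by Lemma \ref{L}. Also $\int|h|\,\|s\|<\infty$ for every $h\in V_0$. Part 1 applies.

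\item {\bf Unbounded score.} Suppose that some $s_j$ is unbounded. As it is continuous, there are disjoint balls $B_0,B_1,\dots$ of radius at most one, with centres tending to infinity, such that $|s_j|\ge2^k$ on $B_k$ for $k\ge1$. Choose a smooth pdf $b_k$ supported in $B_k$, and define
$$h_m=\sum_{k\ge1,\ k\equiv m\ (\mathrm{mod}\ n+1)}2^{-k}(b_k-b_0),\qquad m=0,\dots,n.$$
The balls form a locally finite family and $\sum 2^{-k}<\infty$, so $h_m\in V_0$.

Suppose that $h_m=\partial_{w_m}f+\varepsilon_m$ with $\varepsilon_m\in S^\perp$ for every $m$. The $n+1$ vectors $w_m$ satisfy a non-trivial relation $\sum c_mw_m=0$. Then $h=\sum c_mh_m$ equals $\sum c_m\varepsilon_m$, so $hs_j$ is integrable. But if $c_m\ne0$, then $\int_{B_k}|hs_j|\ge|c_m|$ for each of the infinitely many $k\ge1$ congruent to $m$. This is a contradiction. \qed
\end{enumerate}

\noindent{\bf Proof of Corollary \ref{C1}:}
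With $w=\G^{-1}v_h$, we have $g_f(h_S,h_S)=w^T\G w=v_h^T\G^{-1}v_h$. The second identity follows on expanding $g_f(h,h)$, since $g_f(h_S,\varepsilon)=0$. Finally, as in \cite{CT}, $\operatorname{Tr}(\G)=\sum_j\int(\partial_jf)^2/f=H_G(f)$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{C2}:}
For $a\in\R^n$, take $h=f\,a^T\psi\in\mathcal H_f$. Then $v_h=a$, so $\varepsilon=f\,a^T(\psi-\G^{-1}s)$. Corollary \ref{C1} gives
$$a^TE_f[\psi\psi^T]\,a=a^T\G^{-1}a+E_f\big[\{a^T(\psi-\G^{-1}s)\}^2\big].$$
As $a$ is arbitrary, the inequality and its equality case follow. \qed

\end{document}
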